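\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\comp}{\mathrm{Comp}}
\newcommand{\sumtwo}{\mathrm{Sum}_2}
\newcommand{\diam}{\mathrm{Diam}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Nm}{\mathcal{N}}

\title{Lower bounds on bidirectional networks with infinite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the VC dimension method for infinite precision to networks in which information flows in both directions. Under any product distribution, a constant-round protocol that exchanges exact real numbers, computed by shallow circuits, can be replaced by one that exchanges polynomially many bits in the same rounds. This gives polynomial lower bounds for unmasked linear attention and bidirectional linear recurrences with arbitrary real weights: small networks need exactly $K$ layers for $K$-fold composition, and no constant number of layers suffices for SUM$_2$. A second argument gives a polynomial lower bound for ReLU message-passing networks of any depth.
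\end{abstract}

\section{Introduction}

Loukas~\cite{loukas} proved depth--width lower bounds for graph neural networks by counting the bits that cross a cut of the graph. Sanford, Hsu, and Telgarsky~\cite{sht24} counted bits to show that recurrent models and kernel-based attention need many layers to follow pointers; see~\cite{zubic} for state-space models. All these bounds deteriorate as the precision grows. They say nothing about exact arithmetic, where one number can hold the entire input.

Kozachinskiy~\cite{koz} removed the dependence on precision for one softmax layer. One part of the input reaches the output only through a few real numbers. He treats these numbers as the parameters of a hypothesis class and bounds its VC dimension by counting sign vectors of polynomials~\cite{gj}. The method was developed in~\cite{strassen}. Kozachinskiy, Opazo, and Urrutia~\cite{kou} obtained multi-layer lower bounds at infinite precision for \emph{causal} architectures, including recurrent networks and masked linear attention.

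This leaves the question of whether the bounds survive infinite precision when information flows both ways, as in unmasked linear attention, bidirectional recurrences, and message passing. The VC dimension of the task no longer decides the matter, since two layers can send an index across the cut and bring back the entry. A reply is a function of the query, and this function has as many parameters as there are tokens. Rounding does not help either, because the two sides can cancel any number of leading digits.

We answer the question positively for networks built from arithmetic operations and ReLU. Theorem~\ref{thm:sim} converts real messages into bits and preserves the rounds. We use the parameter count of~\cite{koz} twice, once from each side of the cut, on a common partition of the space of transcripts. The two exponents add up to the dimension of this space, which forces most cells to avoid the decision boundary of the receiver.

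It follows that $K$-fold composition requires size $n^{\Omega(1/K)}$ with $K-1$ layers, while $K$ layers of constant size suffice. The SUM$_2$ task requires size $n^{\Omega(1/L)}$ for every constant number $L$ of layers, although two softmax layers of constant size solve it. For ReLU message passing we show that depth times size must be $n^{\Omega(1)}$ to tell diameter 2 from diameter 3, even with arbitrary real identifiers. To our knowledge, these are the first polynomial lower bounds for these multi-layer models with unrestricted encodings and precision. We do not obtain lower bounds for multi-layer softmax attention.

The one-round case of Theorem~\ref{thm:sim} follows from~\cite{gj} and the relation between VC dimension and one-way communication~\cite{knr}. The rectangle theorem of~\cite{apprs} also concerns inputs described by few parameters. Abelson's bounds for real messages~\cite{abelson} require continuous inputs, and the bounds of~\cite{vrps} for ReLU networks charge for every neuron, wherever it lies. Our proof uses polynomial partitioning~\cite{gk} and the critical point method~\cite{bpr}. The idea of locating a point within a fibre of the partition is taken from the work of Aronov and Sharir on depth cycles~\cite{as}.

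\section{The model}

Write $[n]=\{1,\ldots,n\}$. Logarithms are binary, and $C$ denotes absolute constants. We consider three tasks.
\begin{itemize}
\item $\comp^K_n$ takes the list $(\phi(1),\ldots,\phi(n))$ of a function $\phi\colon[n]\to[n]$ and returns the parity of the $K$-th iterate $\phi^K(1)$.
\item $\sumtwo^{n,n}$ takes $a_1,\ldots,a_n\in\{-n,\ldots,n\}$ and returns 1 if $a_i+a_j=0$ for some $i,j$.
\item $\diam_n$ takes a connected graph on $[n]$ and returns 1 if its diameter is at most 2.
\end{itemize}

A \emph{circuit} has arbitrary real constants, binary gates $+,\times,\div$, and unary gates $\relu$. It must not divide by zero on the inputs that occur. A \emph{ReLU circuit} has no divisions and multiplies only by constants. We restrict only the depth of circuits, so they may be exponentially wide.

\begin{definition}
A bidirectional network of size $d$ with $L$ layers, for input length $n$ and alphabet $\Sigma$, is given by
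\begin{itemize}
\item an arbitrary encoding $p\colon[n]\times\Sigma\to\R^d$;
\item an initial vector $f_{n+1}\in\R^d$ of the output token;
\item two circuits $\mathcal A$ and $\mathcal U$ of depth at most $d$ for each layer.
\end{itemize}
\end{definition}

On input $x_1\ldots x_n$ we set $f_i=p(i,x_i)$. In a layer, $\mathcal A$ maps each $f_i$ to matrices $A_i^\pm\in\R^{d\times d}$ and vectors $b_i^\pm\in\R^d$. We run
\[
z_i^+=A_i^+z_{i-1}^++b_i^+,\qquad z_i^-=A_i^-z_{i+1}^-+b_i^-,\qquad z_0^+=z_{n+2}^-=0,
\]
and replace $f_i$ by $\mathcal U(f_i,z_i^+,z_i^-)$. The network accepts if the first coordinate of $f_{n+1}$ is positive after the last layer.

With $A_i^\pm=I$, every token obtains a sum over all tokens. Summing the keys and the outer products of keys and values gives unmasked linear attention, with a polynomial change in size. Deep Sets layers are another special case.

\begin{definition}
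A message-passing network of size $d$ with $L$ layers is given by arbitrary vectors $f_1,\ldots,f_n\in\R^d$, two ReLU circuits $\mathcal M,\mathcal U$ with values in $\R^d$ for each layer, and an output ReLU circuit $\mathcal O$. All circuits have depth at most $d$.
\end{definition}

A layer replaces $f_i$ by $\mathcal U\big(f_i,\sum_j\mathcal M(f_i,f_j),\max_j\mathcal M(f_i,f_j)\big)$, where $j$ ranges over the neighbours of $i$. The network accepts if $\mathcal O(\sum_i f_i)>0$ at the end.

A map $\R^a\to\R^c$ has \emph{complexity $D\ge2$} if it is continuous and there are at most $D$ polynomial maps of degree at most $D$, its \emph{pieces}, such that at every point it agrees with one of them.

\begin{definition}
In a real $(R,k,D)$-protocol, Alice and Bob have inputs from finite sets. They exchange $R$ messages with fixed senders and fixed positive dimensions, $k$ real numbers in total. Each message is obtained by applying a map of complexity $D$ to the numbers that its sender has received. Finally, a designated player applies one more such map and accepts if the value is positive. All maps may depend arbitrarily on the input of their owner.
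\end{definition}

\section{Proofs}

We use three known facts.
\begin{itemize}
\item[(F1)] Any $J\ge1$ polynomials of degree at most $q\ge1$ take at most $(CJq)^a$ sign vectors on $\R^a$~\cite{warren,gj}.
\item[(F2)] On the zero set of a nonzero polynomial of degree at most $\Delta$, where $1\le\Delta\le q$, they take at most $(CJ\Delta)^aq^{a-1}$ sign vectors~\cite{bb}.
\item[(F3)] For every random point in $\R^m$ with a density and every integer $\lambda\ge1$, there are $m\lambda$ polynomials of degree at most $m2^\lambda$ whose sign vector at this point is uniform on $\{-1,1\}^{m\lambda}$. This is the polynomial ham sandwich theorem applied $m\lambda$ times, as in~\cite{gk}.
\end{itemize}

\begin{theorem}\label{thm:sim}
Fix a real $(R,k,D)$-protocol, a product distribution on its inputs, and $0<\varepsilon<1/2$. There is a deterministic protocol with $R$ binary messages, the same senders and the same designated player, which sends at most
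\[(Ck)^{2R+1}\log(D/\varepsilon)\]
bits and gives the same answer with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Choose $\eta>0$ smaller than every positive final value and different from every constant piece of the final maps. Comparing the final value with $\eta$ gives the same answers, without ties. Let the senders add independent noise, uniform on $[-\gamma,\gamma]$, to every number they send. There are finitely many inputs and all maps are continuous, so for small $\gamma$ no answer changes. Let $X$ consist of Alice's input and noise, and $Y$ of Bob's. Then $X$ and $Y$ are independent.

Let $\tau\in\R^m$ consist of the first $r$ noisy messages. It has a density. Suppose that Bob sends $a$ of its coordinates and Alice sends $b=m-a$. For fixed $X$, the point $\tau$ is the image of Bob's coordinates under a continuous map $\sigma_X\colon\R^a\to\R^m$, which inserts Alice's replies. Define $\sigma_Y\colon\R^b\to\R^m$ in the same way. Both maps have at most $D^k$ pieces of degree at most $D$. Up to the order of coordinates, a piece has the form $v\mapsto(v,P(v)+\xi)$, where $P$ comes from a finite list and $\xi$ is the player's noise. Consequently:
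\begin{itemize}
\item[($*$)] A fixed nonzero polynomial on $\R^m$ almost surely remains nonzero after composition with any piece of $\sigma_X$ or $\sigma_Y$.
\end{itemize}

A \emph{label of degree $\Delta$} for Alice at time $r$ is a function $\varphi_X$ on $\R^a$ that is locally constant outside the zero set of a nonzero polynomial $h_X$ of degree at most $\Delta$. We require this for almost all $X$. The \emph{value} of the label is its value at the numbers she actually receives. Bob's labels are defined symmetrically. All labels below depend measurably on the noise.

\medskip\noindent\textbf{Claim.} \emph{Let both players have labels of degree $\Delta\ge D$ at time $r\ge1$, and let $0<\rho<1/2$. Then they have labels of degree $\Delta'\ge\Delta$ at time $r-1$, where
\[\log\Delta'=O\big(k^2\log(k\Delta/\rho)\big),\]
with the following properties. The value at time $r-1$ of the sender of message $r$ determines his value at time $r$ and a string $\nu$ of at most $\log\Delta'$ bits. The receiver can compute her value at time $r$ from $\nu$ and her value at time $r-1$, with error probability at most $2\rho$.}
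\medskip

The claim implies the theorem. At time $R$, give the designated player the label that compares the final value with $\eta$. It has degree $D^2$, as witnessed by the product of $P-\eta$ over all pieces $P$. Give the other player a constant label. Apply the claim for $r=R,\ldots,1$ with $\rho=\varepsilon/(2R)$. Each application multiplies $\log(k\Delta/\rho)$ by $O(k^2)$, and initially this quantity is $O(k\log(D/\varepsilon))$.

The players know their values at time 0. By sending the strings $\nu$ in order, they compute all later values, with total error at most $\varepsilon$. Fixing the noise by averaging makes the protocol deterministic.

It remains to prove the claim. Assume that Bob sends message $r$. Write $\tau=(s,u)$, where $u\in\R^c$ is this message, and let $v$ be the part of $s$ that he sent. Then
\begin{equation}\label{eq:cylinder}
\sigma_X(v,u')=(\sigma'_X(v),u')\quad\text{for all }u'\in\R^c,
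\end{equation}
where $\sigma_X'$ is Alice's map at time $r-1$.

\paragraph{Step 1: a partition that avoids Alice's boundary.}
Put $\lambda=\lceil C_1k\log(k\Delta/\rho)\rceil$ for a large constant $C_1$. Apply (F3) to $\tau$, and let $S$ be the resulting uniform sign vector. Let $A_X$ be the set of sign vectors taken on $\sigma_X(\{h_X=0\})$, and $B_Y$ the set of those taken on $\sigma_Y(\R^b)$. Apply (F2) and (F1) to each piece, with $q=kD2^\lambda$. This gives
\[
|A_X|\le\Gamma2^{(a-1)\lambda},\qquad |B_Y|\le\Gamma2^{b\lambda},\qquad\text{where }\Gamma=(Ck^2\lambda\Delta^3)^k.
\]
For a sign vector $\kappa$, put $\alpha_\kappa=\Pr[\kappa\in A_X]$ and $\beta_\kappa=\Pr[\kappa\in B_Y]$. We always have $S\in B_Y$. By independence and the Cauchy--Schwarz inequality,
\begin{align}
\Pr[S\in A_X]&\le\sum_\kappa\min\{2^{-m\lambda},\alpha_\kappa\beta_\kappa\}
\le2^{-m\lambda/2}\sum_\kappa\sqrt{\alpha_\kappa\beta_\kappa}\notag\\
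&\le2^{-m\lambda/2}\sqrt{\mathbb E|A_X|\cdot\mathbb E|B_Y|}
\le\Gamma2^{-\lambda/2}\le\rho.\label{eq:cross}
\end{align}

Let $g$ be the product of the partitioning polynomials. Its degree $E$ is $2^{O(\lambda)}$. Suppose that $S\notin A_X$, and consider the connected component of $u$ in $\{u':g(s,u')\ne0\}$. The sign vector equals $S$ throughout this component. By~\eqref{eq:cylinder}, $h_X(v,\cdot)$ has no zero there, so $\varphi_X(v,\cdot)$ is constant there. It therefore suffices for Bob to name a point of this component.

\paragraph{Step 2: naming points in a fibre.}
Put $e=2E+2$ and
\[
G_0(s,u)=g(s,u)^2-\delta\sum_{i=1}^c u_i^e,\qquad G(s,u)=G_0(s,u)+\langle\ell,u\rangle.
\]
Since $g(\tau)\neq0$ almost surely, we can fix $\theta,\delta>0$ with $\Pr[G_0(\tau)>\theta]>1-\rho$. For all sufficiently small $\ell\in\R^c$ we then have
\begin{equation}\label{eq:level}
\Pr[G(\tau)>\theta]>1-\rho,\qquad \{G>\theta\}\subseteq\{g\ne0\}.
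\end{equation}
We choose $\ell$ below.

The equation $\partial G/\partial u_i=0$ expresses $u_i^{e-1}$ as a polynomial of smaller total degree in $(s,u)$. Hence, for every $s$, the quotient of $\mathbb C[u]$ by these $c$ equations has as a basis the $M=(e-1)^c$ monomials with all exponents below $e-1$. For a polynomial $f$ in $u$ and other variables, let $\Nm f$ be the determinant of multiplication by $f$ in this basis. Reduction does not increase total degree, so $\Nm f$ is a polynomial of degree at most $M(\deg f+ce)$ in $s$ and the other variables. It also depends polynomially on $\ell$. By Stickelberger's theorem~\cite[Chapter 4]{bpr}, $\Nm f$ is the product of the values of $f$ at the $M$ complex critical points of $G(s,\cdot)$, counted with multiplicity. Define
\[
\chi(s,\zeta)=\Nm(\zeta-G),\qquad H(s)=\chi(s,\theta)\cdot\operatorname{disc}_\zeta\chi(s,\zeta).
\]
Both $M$ and $\deg H$ are $2^{O(k\lambda)}$. The condition $H(s)\ne0$ says that the $M$ critical values are distinct and different from $\theta$. Almost every $\ell$ has the following two properties.

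\emph{(i) The polynomial $H$ is nonzero.} Fix $s_0$. The critical points are the preimages of $\ell$ under $-\nabla_uG_0(s_0,\cdot)$. Near a regular value $\ell\in\mathbb C^c$, they are $M$ distinct nonconstant holomorphic functions of $\ell$. The gradient of a critical value with respect to $\ell$ is the corresponding critical point. Thus no critical value is constant, and no two coincide identically. So $H(s_0)$ is a nonzero polynomial in $\ell$.

\emph{(ii) Almost surely, $(\Nm h_X)(v,P(v))$ is a nonzero polynomial in $v$ for every piece $P$ of $\sigma'_X$.} Fix $X$ and $P$, and choose $v_0$ with $h_X(v_0,\cdot)\not\equiv0$. The complex zero set of $h_X(v_0,\cdot)$ has dimension below $c$, so its image under $-\nabla_uG_0(P(v_0),\cdot)$ misses some $\ell$. Hence $(\Nm h_X)(v_0,P(v_0))$ is a nonzero polynomial in $\ell$. Fubini's theorem gives (ii).

Fix $\ell$ satisfying \eqref{eq:level}, (i) and (ii). When $H(s)\ne0$, list the real critical points of $G(s,\cdot)$ as $p_1(s),p_2(s),\ldots$ in increasing order of critical value. All complex critical points are simple and have distinct values. Therefore the length of the list is locally constant and each $p_j$ is continuous.

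If $H(s)\ne0$ and $G(s,u)>\theta$, let $\nu(s,u)$ be the least $j$ such that $p_j(s)$ and $u$ lie in the same connected component of $\{G(s,\cdot)>\theta\}$. Such a $j$ exists, because this component is bounded and $G(s,\cdot)$ attains a maximum in it. In all other cases put $\nu(s,u)=0$.

The function $\nu$ is locally constant outside the zero set of $H\cdot(G-\theta)$. Indeed, the projection of $\{G\ge\theta\}$ to $s$ is proper, and $\theta$ is a regular value of $G(s,\cdot)$ when $H(s)\ne0$. By Ehresmann's theorem, the projection is a locally trivial bundle of manifolds with boundary over $\{H\ne0\}$. The continuous sections $p_j$ avoid the boundary, so they stay in their components.

\paragraph{Step 3: the new labels.}
Bob's label at time $r-1$ is the pair consisting of his label at time $r$ and $\nu\circ\sigma_Y$. Its polynomial is his old polynomial, multiplied by the compositions of $H\cdot(G-\theta)$ with all pieces of $\sigma_Y$. It is nonzero by ($*$).

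Alice's label at time $r-1$ is the table
\[
v\longmapsto\Big(\varphi_X\big(v,p_j(\sigma_X'(v))\big)\Big)_j,
\]
taken to be empty if $H(\sigma'_X(v))=0$. Its polynomial is
\[\prod_P H(P(v))\cdot(\Nm h_X)(v,P(v)),\]
where $P$ ranges over the pieces of $\sigma'_X$. It is nonzero by ($*$) and (ii).

Since $\sigma_Y$ and $\sigma'_X$ are continuous, both labels are locally constant where their polynomials do not vanish. Both degrees are $2^{O(k\lambda)}$, and $\nu$ has $O(k\lambda)$ bits. Alice reads entry $\nu$ of her table. By Step 1, it is her value at time $r$ whenever $S\notin A_X$, $G(\tau)>\theta$ and $H(s)\ne0$. The last condition holds almost surely. By \eqref{eq:cross} and \eqref{eq:level}, the error probability is at most $2\rho$.
\end{proof}

To apply the theorem, we bound the complexity of circuits as in~\cite{gj}.

\begin{lemma}\label{lem:circuit}
A division-free circuit of depth $t$ with at most $k$ inputs and outputs has $2^{O(k^2t^2)}$ activation patterns of its ReLU gates. Its map has complexity $2^{O(k^2t^2)}$.
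\end{lemma}
\begin{proof}
There are at most $k2^t$ gates. Once the pattern below a level is fixed, the inputs to that level are polynomials of degree at most $2^t$. By (F1), the pattern has at most $(Ck4^t)^k$ extensions to this level. Each complete pattern gives one piece.
\end{proof}

\begin{lemma}\label{lem:network}
Split the positions of a bidirectional network into at most three intervals, each owned by Alice or Bob. The players can evaluate the network by sending $O(d^2)$ real numbers per layer. The numbers sent for a layer depend only on the sender's input and on the numbers received for earlier layers. All maps have complexity $D$ with $\log D=(Ld\log n)^{O(1)}$.
\end{lemma}
\begin{proof}
Each recurrence crosses an interval by an affine map of $\R^d$. The owner computes these two maps from the current token vectors and sends them. Given the maps of all intervals, each player can update his own tokens. With balanced trees for the products of affine maps, his entire computation is a circuit of depth $O(Ld\log n)$ in the received numbers.

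To remove division, store each number as a fraction with positive denominator, using $(a/b)^{-1}=ab/a^2$ and $\relu(a/b)=\relu(a)/b$. This doubles the communication and multiplies the depth by a constant. Now apply Lemma~\ref{lem:circuit}.
\end{proof}

\begin{theorem}\label{thm:comp}
For every constant $K\ge2$, a bidirectional network with $K-1$ layers that computes $\comp_n^K$ has size $n^{\Omega(1/K)}$.
\end{theorem}
\begin{proof}
Put $N=\lfloor n/2\rfloor$. Alice holds a uniformly random map from $[N]$ to $\{N+1,\ldots,2N\}$, and Bob holds an independent one in the opposite direction. Together they define $\phi$, with any remaining entry fixed. We use the pointer chasing bound~\cite{nw,yehudayoff}: for constant $K$, a deterministic protocol with $K$ alternating messages, in which Bob speaks first and the last message gives the parity of $\phi^K(1)$ with probability at least $0.9$, sends $\Omega(N)$ bits.

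Arrange the communication of Lemma~\ref{lem:network} into $L=K-1$ alternating messages, starting with Bob. Message $j$ contains its sender's numbers for layers $j-1$ and $j$ (only layer 1 if $j=1$). This is possible because he has already received the other player's numbers for all layers up to $j-1$. Give the output token to the receiver of message $L$, who can then finish the computation.

Apply Theorem~\ref{thm:sim} with $\varepsilon=0.1$, and let this player announce the answer as message $K$. We obtain
\[(CLd^2)^{2L+1}(Ld\log n)^{O(1)}\ge\Omega(n),\]
which gives $d\ge n^{\Omega(1/K)}$.
\end{proof}

\begin{theorem}\label{thm:sum}
A bidirectional network of size $d$ with $L$ layers that computes $\sumtwo^{n,n}$ satisfies $L\log(2Ld)=\Omega(\log n)$. In particular, $d\ge n^{\Omega(1/L)}$ for constant $L$.
\end{theorem}
\begin{proof}
We use the reduction from~\cite{koz}. Put $N=\lfloor n/2\rfloor$ and let $x,y\subseteq[N]$. Set $a_i=2i$ for $i\in x$ and $a_{N+i}=-2i$ for $i\in y$, and set all other entries to 1. The answer is 1 exactly when $x$ and $y$ intersect.

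By~\cite{bfs}, there is $\varepsilon>0$ such that deciding this with error $\varepsilon$, for independent uniform sets of size $\lfloor\sqrt N\rfloor$, takes $\Omega(\sqrt N)$ bits. Lemma~\ref{lem:network} and Theorem~\ref{thm:sim} give a protocol with $(CLd^2)^{4L+1}(Ld\log n)^{O(1)}$ bits. Taking logarithms finishes the proof.
\end{proof}

For piecewise linear maps we can avoid the exponential dependence on the number of rounds. The next proof combines the parameter count with unbalanced instances of disjointness, in the spirit of~\cite{mnsw}.

\begin{theorem}\label{thm:diam}
A message-passing network of size $d$ with $L$ layers that computes $\diam_n$ satisfies $Ld\ge n^{\Omega(1)}$.
\end{theorem}
\begin{proof}
We encode $x,y\subseteq[N]$, where $N=\Theta(n)$, with the bit gadget of~\cite{ack}. The \emph{core} consists of two hubs $\alpha,\beta$, vertices $c_{j,0},c_{j,1}$ for $j\le\lceil\log(N+1)\rceil$, and $O(1)$ padding vertices. Each hub is adjacent to all other core vertices. For $i\in[N]$ with binary digits $i_j$, add a vertex $a_i$ adjacent to $\alpha$ and all $c_{j,i_j}$, and a vertex $b_i$ adjacent to $\beta$ and all $c_{j,1-i_j}$. Join $a_i$ to $\beta$ if $i\notin x$, and $b_i$ to $\alpha$ if $i\notin y$. The only pairs at distance more than 2 are $(a_i,b_i)$ with $i\in x\cap y$.

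Alice maintains the vectors of the $a_i$, Bob those of the $b_i$, and both maintain the core. In each layer they exchange partial sums and maxima for the core vertices. At the end Alice sends her part of the total sum, and Bob computes the output. They send $k=O(Ld\log n)$ numbers, and each player's computation is a ReLU circuit of depth $t=O(L(d+\log n))$ in the numbers received.

Fix a cube in $\R^k$ containing all transcripts that occur, and $\eta>0$ below all positive outputs. Let $P_x$ be the set of points of the cube in which Alice's coordinates are her replies to Bob's coordinates. Define $Q_y$ likewise for Bob, requiring in addition an output of at least $\eta$. Only the true transcript is consistent with both players. Hence
\[P_x\cap Q_y\ne\varnothing\iff x\cap y=\varnothing.\]

By Lemma~\ref{lem:circuit}, each of these sets is a union of $2^{O(k^2t^2)}$ closed polytopes, each given by $O(k2^t)$ linear constraints. Such a polytope has at most $(Ck2^t)^k$ vertices. By Carath\'eodory's theorem, $P_x$ and $Q_y$ are therefore unions of at most $2^T$ simplices, for an integer $T=(kt)^{O(1)}$. Here a simplex is the convex hull of any $k+1$ points.

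Let $x$ range over the sequences in $[N]^T$, each viewed as the set of its entries. Fix $y$ with $|y|\le N/2$. Some simplex $Z_y$ of $Q_y$ meets $P_x$ for at least $2^{-T}(N-|y|)^T$ sequences $x$. Let $U_y$ be the union of all $x$ for which $Z_y$ meets $P_x$. Then $U_y\cap y=\varnothing$. Also $|U_y|^T\ge2^{-T}(N/2)^T$, so $|U_y|\ge N/4$. A set of this size is disjoint from at most $2^{3N/4}$ sets $y$. Thus there are at least $2^{N/4-1}$ different sets $U_y$.

Now treat the $k(k+1)$ coordinates of the vertices of $Z_y$ as parameters. The set $U_y$ is determined by which of at most $(2N)^T$ fixed simplices meet $Z_y$. Two simplices meet exactly when a linear system with $k+2$ equations and $2k+2$ unknowns has a nonnegative solution. By Cramer's rule for basic solutions, this is determined by the signs of the $2^{O(k)}$ minors of its augmented matrix. They have degree at most $k+2$ in the parameters. So (F1) gives
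\[2^{N/4-1}\le\big((2N)^T2^{O(k)}\big)^{k(k+1)},\]
and hence $n\le(Ld\log n)^{O(1)}$.
\end{proof}

The following standard constructions show that Theorem~\ref{thm:comp} is exact in the number of layers, and that Theorem~\ref{thm:sum} separates linear from softmax attention. The second one follows~\cite{sht23}.

\begin{theorem}
A bidirectional network of size $O(1)$ with $K$ layers computes $\comp_n^K$. An unmasked softmax transformer of size $O(1)$ with two layers computes $\sumtwo^{n,n}$.
\end{theorem}
\begin{proof}
For composition, all tokens store a pointer $\pi$, initially 1. Token $i\le n$ contributes $\relu(1-|i-\pi|)\cdot(\phi(i),\phi(i)\bmod2)$ to a global sum. This sum gives the next pointer and its parity.

For SUM$_2$, let input token $i$ give score $-Q(a_i+a_j)^2$ to input token $j$ and score $-Q/2$ to the output token, where $Q=4\ln(2n)$. These scores are inner products in dimension 3. The softmax weight $w_i$ on the output token is below $1/2$ exactly when $a_i$ has a partner. The second layer averages the numbers $\relu(1/2-w_i)$, with the output token contributing 0.
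\end{proof}

Our circuits contain no exponentials, but Theorems~\ref{thm:comp} and~\ref{thm:sum} tolerate them unless the numbers are extremely large. Suppose that on all inputs, all intermediate values and the reciprocals of all divisors and of the output are at most $2^p$ in absolute value, where $p\ge1$. Each operation amplifies small errors by $2^{O(p)}$, so it suffices to compute exponentials within $2^{-q}$, for some $q=O(pndL)$. A Taylor polynomial of degree $O(q)$, evaluated at $\max\{z,-q\}$, does this in depth $O(\log q)$. Both theorems thus hold with $d\log(pndL)$ in place of $d$.

Finally, Theorem~\ref{thm:sim} needs independent inputs. There are $2^n\times2^n$ matrices of sign rank 3 with randomized communication complexity $\Omega(n)$~\cite{hhl}. One message of three real numbers computes such a matrix, so no similar simulation holds for all distributions. We do not know whether the cost in Theorem~\ref{thm:sim} can be made polynomial in the number of rounds.

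\end{document}
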